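\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oF}{\overline{F}}

\begin{document}
\title{L\'evy Langevin Monte Carlo with an estimated drift:\\ wrong tails and slow convergence for power-law targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Behme and L\"utke Schwienhorst proved that L\'evy Langevin Monte Carlo reaches heavy-tailed targets exponentially fast, and suggested computing its nonlocal drift by Monte Carlo. We show that their theorem does not survive this step for a broad class of estimators. The target has a regular power-law density with tail index $\rho$. The jumps have tail index $\alpha\le\rho$, $\alpha\neq1,2$, and are positive on the half-line or isotropic in $\RR^d$. The drift is an unbiased, positively weighted sum over finitely many random displacements, drawn independently of the current position and subject to a density bound and a tail bound on the weights. For every batch size and refresh rate, any invariant distribution has tail index at most $\max\{\rho\alpha/(\rho+d+1),\alpha-2\}<\rho$, and the polynomial order of convergence is at most $\max\{\rho/(d+1),\alpha/2-1\}$. This never exceeds the order $\rho/2$ of the classical Langevin diffusion. Both bounds are optimal if $d=1$ or $\alpha<2$. For $\alpha<2$, the natural estimator built from samples of the jump law leaves no invariant distribution at all. On the half-line and for $\alpha<\rho$, position-dependent displacements restore the tail index and exponential convergence.
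\end{abstract}

\noindent{\em AMS Subject Classifications:} primary: 65C05, 60J05; secondary: 60G51, 60H10

\noindent{\em Keywords:} Heavy-tailed target distribution, Invariant distributions, L\'evy Langevin Monte Carlo, Lower bounds, Polynomial convergence, Random quadrature

\section{Introduction}

A Markov process is useful for sampling only if its good properties persist when it is simulated. Heavy-tailed targets make this requirement hard to meet. The classical Langevin diffusion is easy to simulate, but for a density $\pi$ of Student type with tail index $\rho$ it converges only with polynomial order $\rho/2$, see \cite{FR,BM,He}. Processes with long jumps can converge exponentially fast, but their drift is a nonlocal functional of $\pi$ which has to be approximated.

\emph{L\'evy Langevin Monte Carlo} (LLMC), introduced in \cite{Oe}, is based on the equation
\begin{equation}\label{sde}
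\mathrm{d}X_t=\phi(X_t)\dd t+\mathrm{d}L_t,\qquad
\phi(x)=-\frac1{\pi(x)}\int_0^x\pi(x-z)\,\oF_\mu(z)\dd z,
\end{equation}
on $(0,\infty)$. Here $L$ is a compound Poisson process of rate one whose jump law $\mu$ has tail function $\oF_\mu$. Behme and L\"utke Schwienhorst \cite[Thm.~2.2]{BL} proved that $X$ converges to $\pi$ exponentially fast if the tail of $\mu$ is heavy enough. As an advantage over stable noise they point out that the jumps can be simulated exactly and that $\phi$ lends itself to Monte Carlo integration. They expect the numerical error to behave well, and name its analysis and the multivariate case as the two main directions for further work \cite[Sec.~1.1 and~4]{BL}.

We study this error, in every dimension, for power-law targets and jumps. The jumps are simulated exactly, the differential equation between them is solved exactly, and only the integral over $z$ is replaced by an unbiased estimate. Suppose that the nodes $z$ are drawn independently of the current position and satisfy the conditions of Section~\ref{assumptions}. Then no amount of Monte Carlo effort preserves either the tail index of the target or the gain in speed over the Langevin diffusion.

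Informally, the reason is the following. Far from the origin, the inward pull of $\phi(x)$ comes from those $z$ for which $x-z$ lies in the bulk of $\pi$. A node of this kind is rare and produces a very large velocity, so that the estimate is correct on average. But this velocity moves the process at once to a place where the same node has little effect. The mean velocity is right, while the mean displacement is too small by a power of $|x|$. We determine this power.

\subsection{Relation to literature}

The theorems in \cite{Oe,BL}, and those in \cite{HMW} for stable noise, concern the exact drift. No estimator is specified in \cite{BL}, and nothing proved there is contradicted here. Deterministic finite-difference approximations of the drift for stable noise appear in \cite{Si}. The splitting scheme of \cite{PACK} for L\'evy flights uses a known local drift. We know of no earlier analysis of LLMC with a Monte Carlo drift.

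It is known that Monte Carlo error can destabilise a Markov chain. Medina-Aguayo, Lee and Roberts \cite{MLR} construct transient noisy Metropolis--Hastings chains, and give conditions under which a large enough batch restores geometric ergodicity. In our setting the failure occurs for standard estimators and persists for every batch size. The mere loss of geometric ergodicity is in the spirit of the results of Jarner and Tweedie \cite{JT} on chains of random-walk type. Here, however, the invariant distribution is unknown, and finding its tail is the main task.

The closest quantitative results are those of Bre\v{s}ar, Mijatovi\'c and Sandri\'c \cite{BMS} on storage processes. For a deterministic drift of order $-x^{1-\delta}$, $0<\delta<1$, and jumps of tail index $\alpha>\delta$, they obtain the stationary tail index $\alpha-\delta$ and the order of convergence $(\alpha-\delta)/\delta$. Our two exponents are related in the same way. What is new is the effective value of $\delta$ for a random vector field. It cannot be read off from the mean field \eqref{sde}, which is superlinear if $\alpha<\rho$.

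Once the displacement along the random field is controlled, we use established methods. These are test functions for chains with small drift \cite{MPW}, the polynomial drift condition of \cite{JR}, and Hairer's idea \cite{Ha}, developed in \cite{BM}, of bounding the distance to equilibrium from below by comparing tails.

\subsection{Outline of this paper}

Section~\ref{main} defines the scheme and states the assumptions, the lower bounds and their sharpness. It ends with examples and with an estimator that escapes the bounds. Section~\ref{proofs} contains the proofs, whose key step is Lemma~\ref{flow}. Section~\ref{conclusion} lists what remains open.

\section{Main results}\label{main}

We treat two settings together:
\begin{itemize}
\item[(H)] the state space is $\cX=(0,\infty)$, $d=1$, and $\mu$ is a probability measure on $\cX$;
\item[(R)] the state space is $\cX=\RR^d$, $d\ge1$, and $\mu$ is an isotropic probability measure on $\RR^d\setminus\{0\}$.
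\end{itemize}
The target density $\pi$ is extended by zero outside $\cX$. For a distribution $\nu$ we write $\oF_\nu(y)=\nu(\{x:|x|>y\})$, and $\|\cdot\|$ denotes the total variation distance. Let $\omega=1$ in case (H), and let $\omega$ be the surface measure of the unit sphere in case (R). Put $\theta(z)=z/|z|$ and
\begin{equation}\label{drift}
k(z)=\frac{\oF_\mu(|z|)}{\omega|z|^{d-1}},\qquad
\phi(x)=-\frac1{\pi(x)}\int_\cX\theta(z)\,\pi(x-z)\,k(z)\dd z .
\end{equation}
In case (H) this is the drift in \eqref{sde}. In both cases, if $\xi\sim\mu$ and $U$ is independent and uniform on $(0,1)$, then polar coordinates give
\begin{equation}\label{polar}
\int_\cX g(z)k(z)\dd z=\EE\big[|\xi|\,g(U\xi)\big],\qquad g\ge0 .
\end{equation}
Hence $\phi(x)\pi(x)=-\EE[\xi\,\pi(x-U\xi)]$. Since $f(x+\xi)-f(x)=\int_0^1\xi\cdot\nabla f(x+v\xi)\dd v$ for test functions $f$, the target is infinitesimally invariant for $\mathrm{d}X_t=\phi(X_t)\dd t+\mathrm{d}L_t$. Thus (R) is the direct multivariate version of LLMC.

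A \emph{quadrature rule} is a random family of \emph{nodes} $Z_1,\dots,Z_n\in\cX\setminus\{0\}$ and \emph{weights} $W_1,\dots,W_n>0$, with arbitrary dependence among them. It defines the estimated drift
\begin{equation}\label{estimate}
\widehat\phi(x)=-\sum_{i=1}^nW_i\,\theta(Z_i)\,\frac{\pi(x-Z_i)}{\pi(x)} .
\end{equation}
Let $u(x,t)$ solve $\partial_tu=\widehat\phi(u)$, $u(x,0)=x$. Fix a \emph{refresh rate} $\lambda\ge1$. Let $\tau$ be exponential with rate $\lambda$, and let $\eta$ have law $(1-\lambda^{-1})\delta_0+\lambda^{-1}\mu$, where $\tau$, $\eta$ and the rule are independent. The \emph{scheme} is the Markov chain
\begin{equation}\label{chain}
Y_{j+1}=u(Y_j+\eta,\tau),
\end{equation}
with new copies of $\tau$, $\eta$ and the rule in every step. Its transition kernel is denoted by $P$.

For $\lambda=1$ a new batch of nodes is drawn at each jump of $L$. For $\lambda>1$ further batches are drawn between the jumps. With $\phi$ in place of $\widehat\phi$, the recursion describes the exact process just before the refresh times. The estimate \eqref{estimate} is therefore the only source of error.

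\subsection{Assumptions}\label{assumptions}

We write $f\asymp g$ if $f/g$ lies between two positive constants. The target and the noise satisfy the following conditions.
\begin{itemize}
\item[(A1)] $\pi(x)\asymp(1+|x|)^{-d-\rho}$ on $\cX$ for some $\rho>0$. Outside a bounded set, $\pi$ is continuously differentiable and $|\nabla\pi(x)|\le C\pi(x)/|x|$. Moreover, $\pi$ is piecewise Lipschitz in case (H) and locally Lipschitz in case (R).
\item[(A2)] $\oF_\mu(v)\asymp(1+v)^{-\alpha}$, where $0<\alpha\le\rho$ and $\alpha\notin\{1,2\}$.
\end{itemize}
In case (H), if $\mu$ has a bounded positive density, \cite[Thm.~2.2]{BL} applies with the norm-like function $(1+x)^p$, $0<p<\alpha\wedge1$. The exact process is then exponentially ergodic. The values $\alpha=1,2$ are excluded to avoid logarithmic terms.

The quadrature rule satisfies the following conditions for some $\beta\in[0,\alpha]$.
\begin{itemize}
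\item[(Q1)] It is unbiased: $\EE\sum_iW_ig(Z_i)=\int_\cX g(z)k(z)\dd z$ for all measurable $g\ge0$.
\item[(Q2)] $\sum_i\PP(Z_i\in\mathrm{d}z)\le C|z|^{-d-\beta}\dd z$ outside a bounded set.
\item[(Q3)] If $\alpha>1$, then $\PP(\sum_iW_i>v)\le Cv^{-\alpha}$ for all $v>0$.
\end{itemize}
Condition (Q2) holds with $\beta=0$ whenever the nodes have densities that are eventually decreasing functions of $|z|$. Condition (Q3) says that the weights are not heavier-tailed than the jumps.

The flow $u$ is well defined. By (A1), each realisation of $\widehat\phi$ is bounded. In case (R) it is locally Lipschitz. In case (H) it vanishes on $(0,\min_iZ_i]$, and to the right of this interval it is negative and bounded away from zero on bounded sets. Separation of variables then gives a unique absolutely continuous solution, which stays in $\cX$.

\begin{example}[Sampling from the jump law]\label{jumprule}
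Take independent copies $(\xi_i,U_i)$ of $(\xi,U)$ and set $Z_i=U_i\xi_i$, $W_i=|\xi_i|/n$. Then (Q1) is \eqref{polar}, and (Q3) is clear. The density of $|Z_i|$ at $v$ is $\EE[|\xi|^{-1};|\xi|>v]\le\oF_\mu(v)/v$, so (Q2) holds with $\beta=\alpha$.
\end{example}

\begin{example}[Importance sampling]\label{isrule}
Let $0<\beta\le\alpha$. Draw the $Z_i$ independently from a density $q(z)\asymp k(z)(1+|z|)^{\alpha-1-\beta}$ on $\cX$, so that $q$ has tail index $\beta$, and set
\[
W_i=\frac{k(Z_i)}{nq(Z_i)}\asymp(1+|Z_i|)^{1+\beta-\alpha}.
\]
Then (Q1) and (Q2) hold. The weights are either bounded or have tail index $\beta/(1+\beta-\alpha)$. For $\alpha>1$ this index is at least $\alpha$, because $(\alpha-1)(\alpha-\beta)\ge0$. So (Q3) holds as well.
\end{example}

\subsection{Lower bounds for the scheme}

Put
\begin{equation}\label{exponents}
m=\rho+d+1,\qquad \kappa_0=\frac{\rho(\alpha-\beta)}{m},\qquad
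\kappa=\max\{\kappa_0,\alpha-2\},\qquad \gamma=\frac{\kappa}{\alpha-\kappa}.
\end{equation}

\begin{theorem}\label{lower}
Let the assumptions of Section~\ref{assumptions} hold, and let $\lambda\ge1$.
\begin{enumerate}
\item If $\beta=\alpha<2$, the scheme has no invariant distribution. In fact, for every $x\in\cX$ and every bounded Borel set $K$,
\[
\lim_{N\to\infty}\frac1N\sum_{j<N}P^j(x,K)=0 .
\]
\item There is $c>0$, independent of $\lambda$, such that every invariant distribution $\nu$ satisfies
\begin{equation}\label{tail}
\oF_\nu(y)\ge\frac{c}{\lambda^{\rho/m}y^{\kappa_0}+y^{\alpha-2}},\qquad y\ge1,
\end{equation}
and
\begin{equation}\label{bias}
\|\nu-\pi\|\ge c\,\lambda^{-\rho/(m-\alpha+\beta)}\ge c\,\lambda^{-\rho/(d+1)} .
\end{equation}
\item For every invariant distribution $\nu$, every $x\in\cX$ and every $\varepsilon>0$,
\[
\|P^N(x,\cdot)-\nu\|\ge N^{-\gamma-\varepsilon}\qquad\text{for all large }N .
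\]
\end{enumerate}
\end{theorem}

When $\kappa_0>\alpha-2$, importance sampling attains the exponents $\kappa$ and $\gamma$.

\begin{theorem}\label{sharp}
Assume (A1) and (A2), and let $\mu$ have a density that is bounded away from zero on bounded subsets of $\cX$. Use the rule of Example~\ref{isrule} with $0<\beta<\alpha$ and $\kappa_0>\alpha-2$. Then for all $n\ge1$ and $\lambda\ge1$ the scheme has a unique invariant distribution $\nu$, and
\[
\oF_\nu(y)\asymp y^{-\kappa}\quad(y\ge1),\qquad
\lim_{N\to\infty}\frac{\log\|P^N(x,\cdot)-\nu\|}{\log N}=-\gamma\quad(x\in\cX).
\]
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item Neither exponent depends on $n$ or $\lambda$. For every admissible rule,
\[
\kappa\le\max\Big\{\frac{\rho\alpha}{\rho+d+1},\,\alpha-2\Big\}<\alpha\le\rho,\qquad
\gamma\le\max\Big\{\frac{\rho}{d+1},\,\frac\alpha2-1\Big\}\le\frac\rho2 .
\]
So the output is heavier-tailed even than the noise, and the order of convergence does not exceed that of the Langevin diffusion.
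\item If $d=1$ or $\alpha<2$, both maxima are given by their first entries, and $\kappa_0>\alpha-2$ for all small $\beta$. Letting $\beta\downarrow0$ in Theorem~\ref{sharp} shows that $\rho\alpha/(\rho+d+1)$ and $\rho/(d+1)$ are then the exact suprema over admissible rules. The second does not depend on $\alpha$, so heavier noise does not help.
\item By \eqref{bias}, a fixed rule needs at least $c\varepsilon^{-(d+1)/\rho}$ batches per unit time to reach a stationary bias $\varepsilon$. The dimension enters the exponent. By contrast, under standard smoothness and stability assumptions, the weak bias of stochastic gradient Langevin dynamics is of first order in the step size \cite{VZT}. Our constant $c$ may depend on the rule, and in particular on $n$.
\end{enumerate}
\end{remark}

\begin{example}
The targets in \cite[Examples 2.9 and 2.10]{BL} satisfy (A1) with $d=\rho=1$. Take shifted Pareto jumps of index $\alpha<1$, as in \cite[Example 2.4]{BL}. With the rule of Example~\ref{jumprule} there is no invariant distribution, however large $n$ and $\lambda$ are. With any admissible rule, an invariant distribution has tail index below $1/3$ instead of $1$.
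\end{example}

\begin{example}
Let $1<\alpha<2$, and let $\mu$ be as in Theorem~\ref{sharp}. Then $k$ is integrable, and it is natural to take $q$ proportional to $k$, which makes all weights equal. Here $\beta=\alpha-1$ and $\kappa=\rho/(\rho+d+1)<1$. The scheme converges to a distribution with infinite mean, no matter how many moments the target has.
\end{example}

\subsection{An estimator that preserves the tail index}

Theorem~\ref{lower} relies on the displacements $Z_i$ being independent of the position. In case (H) one can instead sample the points $x-z$. Given independent $V_1,\dots,V_n$ with a positive density $q$ on $(0,\infty)$, the field
\begin{equation}\label{anchored}
\widetilde\phi(x)=-\frac1{n}\sum_{i=1}^n\frac{\pi(V_i)}{\pi(x)\,q(V_i)}\,\oF_\mu(x-V_i)\one_{\{V_i<x\}}
\end{equation}
is also unbiased for $\phi(x)$, and it also uses only ratios of values of $\pi$.

\begin{proposition}\label{repair}
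In case (H), assume (A1) and (A2) with $\alpha<\rho$, and let $\mu$ have a density that is bounded away from zero on bounded subsets of $\cX$. Let $q(v)\asymp(1+v)^{-1-\beta}$ with $\rho/n\le\beta\le\rho$. Then, for every $\lambda\ge1$, the chain \eqref{chain} driven by $\widetilde\phi$ converges to a distribution $\nu$ exponentially fast, uniformly in the starting point, and $\oF_\nu(y)\asymp y^{-\rho}$ for $y\ge1$.
\end{proposition}

\section{Auxiliary results and proofs}\label{proofs}

We first show that, far from the origin, a step of the scheme is a random walk step plus a small remainder. The lower bounds follow from the size of this remainder, and the upper bounds from its direction.

The assumptions of Section~\ref{assumptions} are in force up to the end of Section~\ref{secsharp}. Positive constants $c,C$ may change from line to line, and $r_0\ge8$ is a sufficiently large constant. They may depend on $\pi$, $\mu$ and the rule, but not on $\lambda$ unless we say so. Put $\delta=\alpha-\kappa>0$ and, for $r\ge1$,
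\[
b(r)=\lambda^{\rho/m}r^{\kappa_0-\alpha}+r^{-2},\qquad
s=s(r)=\frac r4\big(\lambda r^{\alpha-\beta}\big)^{-1/m}\le\frac r4 .
\]
The function $b$ is decreasing, and $r^{-(\alpha\wedge2)}\le b(r)\le2\lambda r^{-\delta}$. The length $s$ is chosen so that
\begin{equation}\label{balance}
s^{d+1}r^{-d-\beta}\asymp\lambda^{-1}r^{1-\alpha}(r/s)^\rho\asymp\lambda^{\rho/m-1}r^{1+\kappa_0-\alpha}\le\lambda^{-1}r\,b(r).
\end{equation}

\subsection{Displacement along the estimated drift}

Define
\[
S_r=\sum_iW_i\min\{1,r/|Z_i|\}^{d+\rho}.
\]
If $\alpha<1$, let $\zeta=0$ and $\Psi_r=S_r$. If $\alpha>1$, let
\[
\zeta=\sum_iW_i\theta(Z_i),\qquad \Psi_r=\sum_iW_i\min\{1,|Z_i|/r\}.
\]
In both cases $|\zeta|\le S_r+\Psi_r$. The remainder that we have to estimate is
\[
R(x)=u(x,\tau)-x+\tau\zeta .
\]
We need three elementary bounds, valid for $r\ge1$:
\begin{align}
\EE\Psi_r&\le Cr^{1-(\alpha\wedge2)},\label{psi}\\
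\PP\big(|\eta|\vee\tau|\zeta|>v\big)&\le C\lambda^{-1}v^{-\alpha},&&v>0,\label{noise}\\
\EE[\tau S_r;\,\tau S_r>v]&\le C\lambda^{-1}r^{1-\alpha}(r/v)^\rho,&&0<v\le r.\label{weights}
\end{align}
Indeed, (Q1) gives $\EE\sum_iW_ig(|Z_i|)=\int_0^\infty g(v)\oF_\mu(v)\dd v$. This yields \eqref{psi}. For $\alpha<1$, \eqref{weights} follows from \eqref{psi} and \eqref{noise} from (A2). For $\alpha>1$, (Q3) gives
\[
\PP\Big(\tau\sum_iW_i>v\Big)\le C\,\EE[\tau^\alpha]\,v^{-\alpha}\le C\lambda^{-1}v^{-\alpha}.
\]
Together with (A2) this implies \eqref{noise}. It also bounds the left side of \eqref{weights} by $C\lambda^{-1}v^{1-\alpha}$, which suffices because $\alpha-1\le\rho$.

\begin{lemma}[Size of the remainder]\label{flow}
For $x\in\cX$ with $r=|x|\ge r_0$,
\[
\EE\big[|R(x)|\wedge r\big]\le C\lambda^{-1}r\,b(r).
\]
\end{lemma}

\begin{proof}
Write $x_t=u(x,t)$ and $D_i=|x-Z_i|$. Call node $i$ \emph{critical} if $D_i\le r/4$.

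\emph{Step 1: the non-critical nodes.} Let $|x'-x|\le r/8$. By (A1),
\begin{equation}\label{ratio}
\frac{\pi(x'-Z_i)}{\pi(x')}\le C\Big(\frac r{|x'-Z_i|}\Big)^{d+\rho}.
\end{equation}
For a non-critical node we have $|x'-Z_i|\ge D_i/2$ and $D_i\ge\max\{r/4,|Z_i|/5\}$. The ratio in \eqref{ratio} is then at most $C\min\{1,r/|Z_i|\}^{d+\rho}$. If $|Z_i|\le r/2$, the gradient bound in (A1) shows that the ratio differs from $1$ by at most $C|Z_i|/r$. So for every non-critical node it differs from $1$ by at most $C\min\{1,|Z_i|/r\}$. Critical nodes have $|Z_i|\ge3r/4$, so their contribution to $\zeta$ is at most $C\Psi_r$.

It follows that, if $|x_t-x|\le r/8$ for all $t\le\tau$, then
\begin{equation}\label{representation}
\Big|R(x)+\sum_{i\text{ critical}}W_iI_i\,\theta(Z_i)\Big|\le C\tau\Psi_r,\qquad
I_i=\int_0^\tau\frac{\pi(x_t-Z_i)}{\pi(x_t)}\dd t .
\end{equation}

\emph{Step 2: a pathwise bound.} Let $\ell=\min\{r/8,\sup_{t\le\tau}|x_t-x|\}$, and suppose that $\ell>0$. Cut $[0,\ell]$ into $n+1$ intervals of equal length. One of them has no $D_i$ in its interior. Let $J$ be its closed middle third. If $|x'-x|\in J$, then for all $i$
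\[
|x'-Z_i|\ge\big|D_i-|x'-x|\big|\ge\max\Big\{\frac{\ell}{3n+3},\,D_i-\ell\Big\}\ge c(D_i+\ell).
\]
The path crosses the shell $\{x':|x'-x|\in J\}$, of width $\ell/(3n+3)$, in time at most $\tau$. Bounding its speed there by \eqref{ratio}, we get
\begin{equation}\label{crossing}
\ell\le C\tau\sum_iW_i\Big(\frac r{D_i+\ell}\Big)^{d+\rho}.
\end{equation}
Let $B=\{\min_iD_i<s\}$ and
\[
M=s\one_B+\tau\sum_{i\text{ critical}}W_i\Big(\frac r{D_i\vee s}\Big)^{d+\rho}.
\]
If $B$ occurs and $\ell<s$, then $\ell\le M$. Otherwise $D_i+\ell\ge D_i\vee s$ for all $i$, and we use \eqref{crossing}. Thus in all cases
\begin{equation}\label{ell}
\ell\le C_1(M+\tau S_r)
\end{equation}
with a constant $C_1\ge1$.

By (Q2), $\PP(B)\le Cs^dr^{-d-\beta}$. Also $k(z)\le Cr^{1-d-\alpha}$ for $|x-z|\le r/4$. So (Q1) and \eqref{balance} give
\begin{equation}\label{EM}
\EE M\le Cs^{d+1}r^{-d-\beta}+C\lambda^{-1}r^{1-d-\alpha}\int_{\RR^d}\Big(\frac r{|z|\vee s}\Big)^{d+\rho}\dd z\le C\lambda^{-1}r\,b(r).
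\end{equation}

\emph{Step 3: conclusion.} We claim that
\begin{equation}\label{pathwise}
|R(x)|\wedge r\le C\big(M+\tau\Psi_r+\tau S_r\one_{\{\tau S_r>s/(4C_1)\}}\big).
\end{equation}
Suppose first that $B$ fails and $\ell<s/2$. Then the path stays within $s/2\le r/8$ of $x$, and $|x_t-Z_i|\ge D_i/2=(D_i\vee s)/2$. Hence \eqref{pathwise} follows from \eqref{ratio} and \eqref{representation}.

In the remaining case, $s/2\le C_1(M+\tau S_r)$ by \eqref{ell} and the definition of $M$. So $\tau S_r\le s/(4C_1)$ implies $\tau S_r\le M$. Moreover,
\[
|R(x)|\wedge r\le8\ell+\tau|\zeta|\le C(M+\tau S_r+\tau\Psi_r),
\]
and \eqref{pathwise} follows again.

Now take expectations in \eqref{pathwise} and use \eqref{EM}, \eqref{psi}, \eqref{weights} and \eqref{balance}.
\end{proof}

\subsection{One step of the scheme}

\begin{lemma}[Large steps]\label{large}
For $y\ge r_0$ and $x\in\cX$ with $|x|\le y$,
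\[
c\lambda^{-1}y^{-\alpha}\le\PP^x(|Y_1|>2y)\le C\lambda^{-1}y^{-\alpha}.
\]
\end{lemma}

\begin{proof}
If $|Y_1|>2y$, then either $|\eta|>y/2$, or the flow crosses the shell $\{3y/2\le|x'|\le2y\}$ outwards. Node $i$ pushes outwards at $x'$ only if $Z_i\cdot x'<0$, and then $|x'-Z_i|\ge|x'|\vee|Z_i|$. By (A1), the outward speed in the shell is at most $CS_y$. A crossing therefore requires $\tau S_y>cy$. The upper bound follows from \eqref{noise}, \eqref{weights} and Markov's inequality.

For the lower bound, $\PP(|\eta|>5y)\ge c\lambda^{-1}y^{-\alpha}$. On this event the point $x'=x+\eta$ has modulus $r>4y$. Given $\eta$, Lemma~\ref{flow} and \eqref{noise} show that
\[
\PP\big(|u(x',\tau)-x'|\ge r/2\big)\le C\lambda^{-1}b(r)\le Cr^{-\delta}\le\tfrac12
\]
if $r_0$ is large enough.
\end{proof}

For $p\in[0,\alpha)$, fix a smooth non-decreasing function $g$ with $g=0$ on $[0,1]$ and $g(v)=v^p$ for $v\ge2$. Our test functions are
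\[
f_y(x)=g(|x|/y),\qquad y>0 .
\]
Constants may depend on $p$ and $g$, but not on $y$.

\begin{lemma}[Expansion]\label{expansion}
Let $x\in\cX$ with $r=|x|\ge r_0$, and put $h=(y/r)^pf_y$ and $R'=R(x+\eta)$. Let $1\le T\le r/8$, and let $\Gamma$ be an event on which $\max\{|\eta|,\tau|\zeta|,|R'|\}\le T$. Then
\begin{equation}\label{taylor}
\big|Ph(x)-h(x)-\EE[\nabla h(x+\eta)\cdot R';\Gamma]\big|
\le C\Big(\PP(\Gamma^c)+\frac{T^{-(\alpha\wedge2)}}\lambda+\frac{T\,b(r)}{\lambda r}\Big).
\end{equation}
Furthermore,
\begin{equation}\label{twosided}
|Pf_y(x)-f_y(x)|\le C\lambda^{-1}(r/y)^p\,b(r).
\end{equation}
\end{lemma}

\begin{proof}
We have $|\nabla^jh(x')|\le C(|x'|/r)^p|x'|^{-j}$ for $j=0,1,2$. Since $p<\alpha$, Lemma~\ref{large} gives
\[
\EE^x[h(Y_1);|Y_1|>2r]\le C\sum_{i\ge1}2^{ip}\,\PP^x(|Y_1|>2^ir)\le C\lambda^{-1}r^{-\alpha}.
\]
So $\Gamma^c$ contributes at most $C\PP(\Gamma^c)+C\lambda^{-1}r^{-\alpha}$ in absolute value to $Ph(x)-h(x)$.

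Write $Y_1=x+G+R'$ with $G=\eta-\tau\zeta$. On $\Gamma$, Taylor's formula gives
\[
h(Y_1)-h(x)=\nabla h(x)\cdot G+\nabla h(x+\eta)\cdot R'+O\big(r^{-2}(|G|^2+T|R'|)\big).
\]
Let $\Gamma_0=\{|\eta|\vee\tau|\zeta|\le T\}$, which contains $\Gamma$. Then
\[
|\EE[G;\Gamma_0]|\le C\lambda^{-1}T^{1-\alpha},\qquad
\EE[|G|^2;\Gamma_0]\le C\lambda^{-1}T^{2-(\alpha\wedge2)}.
\]
For $\alpha<1$, the first bound follows by integrating \eqref{noise}. For $\alpha>1$, (Q1) and \eqref{polar} give $\EE\zeta=\EE\xi$, hence $\EE G=0$, and we integrate over $\Gamma_0^c$ instead. The second bound follows from \eqref{noise} if $\alpha<2$, and from $\EE|G|^2\le C\lambda^{-1}$ if $\alpha>2$.

Next, $|\EE[G;\Gamma_0\setminus\Gamma]|\le2T\,\PP(\Gamma^c)$. Lemma~\ref{flow}, applied conditionally on $\eta$ after enlarging $r_0$, gives
\begin{equation}\label{Rprime}
\EE\big[|R'|\wedge r;\,|\eta|\le r/8\big]\le C\lambda^{-1}r\,b(r).
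\end{equation}
Combining these bounds and using $1\le T\le r$ proves \eqref{taylor}.

For \eqref{twosided}, take $T=r/8$ and the largest admissible $\Gamma$. By \eqref{noise} and \eqref{Rprime}, both $\PP(\Gamma^c)$ and $|\EE[\nabla h(x+\eta)\cdot R';\Gamma]|$ are at most $C\lambda^{-1}b(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take $p=0$, so that $\one_{\{|x|\ge2y\}}\le f_y(x)\le\one_{\{|x|>y\}}$. For $y\ge r_0$, Lemma~\ref{large} and \eqref{twosided} give
\begin{equation}\label{flux}
\lambda\,(Pf_y-f_y)(x)\ge cy^{-\alpha}\one_{\{|x|\le y\}}-Cb(|x|)\one_{\{|x|>y\}} .
\end{equation}

\emph{1.} In this part constants may depend on $\lambda$. We have $b(r)\le Cr^{-\alpha}$. The measure $\nu_N=N^{-1}\sum_{j<N}P^j(x,\cdot)$ satisfies $\nu_N(Pf_y-f_y)\le1/N$. Hence, by \eqref{flux},
\[
1-\oF_{\nu_N}(y)\le C\int_{|z|>y}(y/|z|)^\alpha\,\nu_N(\mathrm{d}z)+Cy^\alpha/N .
\]
Choose $y_0\ge r_0$ with $K\subset\{|z|\le y_0\}$, and sum this over $y=2^iy_0$, $1\le i\le I$. The sum of the integrands is bounded by a geometric series, uniformly in $z$ and $I$. So $\limsup_N\nu_N(K)\le C/I$ for every $I$, which proves the stated limit. By dominated convergence, an invariant distribution would give mass zero to every bounded set. This is impossible.

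\emph{2.} Integrating \eqref{flux} against $\nu$ gives $cy^{-\alpha}(1-\oF_\nu(y))\le Cb(y)\oF_\nu(y)$. Since $y^{-\alpha}\le b(y)$, we get $\oF_\nu(y)\ge cy^{-\alpha}/b(y)$. This is \eqref{tail} for $y\ge r_0$. It extends to $1\le y\le r_0$ by monotonicity of $\oF_\nu$.

Now let $y=A\lambda^{1/(m-\alpha+\beta)}$ with $A\ge1$. The denominator in \eqref{tail} is then at most
\[
\big(A^{-\rho(m-\alpha+\beta)/m}+A^{-2}\big)y^\rho .
\]
As $\oF_\pi(y)\asymp y^{-\rho}$, a large $A$, independent of $\lambda$, ensures that $\oF_\nu(y)\ge2\oF_\pi(y)$. Therefore $\|\nu-\pi\|\ge cy^{-\rho}$. This proves \eqref{bias}, because $m-\alpha+\beta\ge d+1$.

\emph{3.} Constants may again depend on $\lambda$. For $y\ge2r_0$, Lemma~\ref{large} and \eqref{twosided} give
\[
(Pf_y-f_y)(z)\le Cy^{-\alpha}+Cy^{-\delta}\one_{\{|z|>y/2\}} .
\]
Let $\Pi_N(y)=\max_{j\le N}\PP^x(|Y_j|>y)$. If also $y\ge|x|$, then $f_y(x)=0$, and summing over the steps gives
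\[
\Pi_N(2y)\le CNy^{-\delta}\big(y^{-\kappa}+\Pi_N(y/2)\big).
\]
Fix $a>0$ and let $y_N=N^{(1+a)/\delta}$. Iterating the last inequality a fixed number $I$ of times, we obtain for large $N$
\[
\Pi_N(y_N)\le C_I\big(N^{-a}y_N^{-\kappa}+N^{-aI}\big).
\]
For large enough $I$ this is $o(y_N^{-\kappa})$. On the other hand, $\oF_\nu(y_N)\ge cy_N^{-\kappa}$ by \eqref{tail}. So $\|P^N(x,\cdot)-\nu\|\ge cN^{-(1+a)\gamma}$ for large $N$. Since $a$ was arbitrary, the claim follows.
\end{proof}

\subsection{Sharpness}\label{secsharp}

We now work under the assumptions of Theorem~\ref{sharp}, and constants may depend on $\lambda$. Then $\kappa=\kappa_0>0$ and $\delta<\alpha\wedge2$. With $\sigma=(\alpha-\beta)/m\in(0,1)$ we have
\begin{equation}\label{scale}
s\asymp r^{1-\sigma}\asymp r^{1+\beta-\alpha}(r/s)^{d+\rho}.
\end{equation}
Fix $a\in(0,\sigma/3)$ with $(1-2a)(\alpha\wedge2)>\delta$. For $r=|x|$ let
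\[
\Gamma_1(x)=\{\tau\le r^a,\ \tau|\zeta|\le r^{1-2a}\}.
\]
By \eqref{noise}, $\PP(\Gamma_1(x)^c)=o(r^{-\delta})$.

\begin{lemma}[The remainder points inwards]\label{pull}
For all sufficiently large $r=|x|$, we have $|R(x)|\le2r^{1-2a}$ on $\Gamma_1(x)$, and
\[
\EE[\theta(x)\cdot R(x);\Gamma_1(x)]\le-cr^{1-\delta}.
\]
\end{lemma}

\begin{proof}
We use the notation from the proof of Lemma~\ref{flow}. Since $W_i\asymp(1+|Z_i|)^{1+\beta-\alpha}$, relation \eqref{scale} gives
\[
M\le C(1+\tau)s,\qquad S_r\le C\max\{1,r^{1+\beta-\alpha}\}\le Cs .
\]
By \eqref{ell}, on $\Gamma_1(x)$ we have $\ell\le Cr^{1-\sigma+a}\le r^{1-2a}<r/8$. This proves the first claim and shows that \eqref{representation} applies. Critical nodes satisfy $\theta(x)\cdot\theta(Z_i)\ge1/2$. So on $\Gamma_1(x)$,
\begin{equation}\label{inward}
\theta(x)\cdot R(x)\le-\frac12\sum_{i\text{ critical}}W_iI_i+C\tau\Psi_r .
\end{equation}

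Consider the event
\[
\Lambda=\{x-Z_1\in\cX,\ s/2\le D_1\le s,\ |Z_i|\le1\text{ for }i\ge2,\ 1\le\tau\le2\}.
\]
It has probability at least $cs^dr^{-d-\beta}$. On $\Lambda$ we have $\tau|\zeta|\le Cs$, so $\Lambda\subset\Gamma_1(x)$ for large $r$.

On $\Lambda$, and for $|x'-x|\le s/4$, the point $x'-Z_1$ lies in $\cX$ and has modulus between $s/4$ and $5s/4$. By (A1) and \eqref{scale}, $W_1\pi(x'-Z_1)/\pi(x')\asymp s$. The other nodes contribute $O(1)$ to $\widehat\phi(x')$. Hence the path stays within $s/4$ of $x$ for a time bounded below by a positive constant, and $W_1I_1\ge cs$.

Taking expectations in \eqref{inward} and using \eqref{psi}, we obtain the upper bound
\[
-cs^{d+1}r^{-d-\beta}+Cr^{1-(\alpha\wedge2)} .
\]
By \eqref{balance}, the first term has order $r^{1-\delta}$. It dominates the second because $\delta<\alpha\wedge2$.
\end{proof}

We use the following consequence of \cite[Thm.~3.6]{JR}. Let $P$ be irreducible and aperiodic, and suppose that
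\begin{equation}\label{JRdrift}
PV\le V-cV^{\vartheta}+C\one_K
\end{equation}
for a finite function $V\ge1$, a number $\vartheta\in(0,1)$ and a small set $K$ on which $V$ is bounded. Then $P$ has a unique invariant distribution $\nu$, and $N^{\vartheta/(1-\vartheta)}\|P^N(x,\cdot)-\nu\|\to0$ for every $x$.

\begin{proof}[Proof of Theorem~\ref{sharp}]
\emph{A drift inequality.} Let $p\in(\delta,\alpha)$. We apply Lemma~\ref{expansion} with $T=r^{1-a}$ and $\Gamma=\{|\eta|\le T\}\cap\Gamma_1(x+\eta)$. By Lemma~\ref{pull} this is admissible for large $r$. The right side of \eqref{taylor} is then $o(r^{-\delta})$.

The gradient $\nabla h(x+\eta)$ is a non-negative multiple of $\theta(x+\eta)$. If $r\ge3y$ and $|\eta|\le T$, the factor is at least $c/r$. Conditioning on $\eta$ and using Lemma~\ref{pull}, we obtain for large $r$ and all $y>0$
\begin{equation}\label{negative}
(Pf_y-f_y)(x)\le(r/y)^p\,r^{-\delta}\big(\epsilon(r)-c\one_{\{r\ge3y\}}\big),
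\end{equation}
where $\epsilon(r)\to0$ as $r\to\infty$, and $\epsilon$ does not depend on $y$.

\emph{Convergence.} Let $V=1+f_1$. By Lemma~\ref{large}, $PV$ is bounded on bounded sets. So \eqref{negative} gives \eqref{JRdrift} with $\vartheta=1-\delta/p$ and $K=\{x\in\cX:|x|\le A\}$, for any large $A$.

Let $O=(A,A+1)$ in case (H), and let $O$ be the unit ball in case (R). For $x\in K$, the law of $x+\eta$ dominates a fixed multiple of the uniform law on $O$. Thus $P(x,\cdot)\ge c\chi$ on $K$, where $\chi$ is the law of $u(x',\tau)$ for $x'$ uniform on $O$. So $K$ is small.

By \eqref{JRdrift}, $K$ is reached from every point, so the chain is $\chi$-irreducible. It is aperiodic because $\chi(K)>0$. In case (R) this holds for large $A$, since $\chi$ does not depend on $A$. In case (H) it holds because the flow enters $K$ in finite time whenever $Z_1<A$.

The cited theorem gives a unique invariant distribution $\nu$, and convergence with order $(p-\delta)/\delta$. This order tends to $\gamma$ as $p\uparrow\alpha$. Part 3 of Theorem~\ref{lower} gives the matching lower bound.

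\emph{The tail.} Let $y$ be large. We use Lemma~\ref{large} for $|x|\le y/2$ and \eqref{negative} for $|x|>y/2$. Since $p>\delta$, this gives
\[
(Pf_y-f_y)(x)\le\varphi_y(x):=Cy^{-\alpha}+\epsilon'(y)y^{-\delta}\one_{\{|x|>y/2\}}-cy^{-\delta}\one_{\{|x|>3y\}},
\]
where $\epsilon'(y)\to0$. As $f_y\ge0$, we have $f_y(x)+\sum_{j<N}P^j\varphi_y(x)\ge0$. The function $\varphi_y$ is bounded, so dividing by $N$ and letting $N\to\infty$ gives $\nu(\varphi_y)\ge0$. That is,
\[
\oF_\nu(3y)\le Cy^{-\kappa}+C\epsilon'(y)\oF_\nu(y/2).
\]
The locally bounded function $w(y)=y^\kappa\oF_\nu(y)$ therefore satisfies $w(6y)\le C+w(y)/2$ for large $y$, and so it is bounded. The matching lower bound is \eqref{tail}.
\end{proof}

\subsection{The position-dependent estimator}

\begin{proof}[Proof of Proposition~\ref{repair}]
Let $u$ now be the flow of \eqref{anchored}, which is again given by separation of variables and is non-increasing in time. Constants may depend on $\lambda$ and $q$. Put $V_*=\min_iV_i$. Since $n\beta\ge\rho$, we have $\PP(V_*>y)\le Cy^{-\rho}$, and hence $\EE(1+V_*)^{\rho-\beta}<\infty$. For $x>V_*$,
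\[
|\widetilde\phi(x)|\ge c(1+V_*)^{\beta-\rho}(1+x)^{1+\rho-\alpha}.
\]
So from any point, the flow reaches $(0,y]$ within time $C(1+V_*)^{\rho-\beta}y^{\alpha-\rho}$, provided that $y\ge V_*$. Since $\PP(\tau\le t)\le\lambda t$, it follows that
\begin{equation}\label{descent}
\PP(u(x,\tau)>y)\le Cy^{\alpha-\rho}\one_{\{x>y\}},\qquad y\ge1 .
\end{equation}

In particular, $\inf_xP(x,(0,A])\ge1/2$ for large $A$. As in the preceding proof, $P(x,\cdot)\ge c\chi$ on $(0,A]$ for some distribution $\chi$. So $P^2$ satisfies Doeblin's condition, which gives $\nu$ and the uniform exponential convergence.

By \eqref{descent} and invariance,
\[
\oF_\nu(y)\le Cy^{\alpha-\rho}\big(\oF_\nu(y/2)+y^{-\alpha}\big).
\]
Thus $w(y)=y^\rho\oF_\nu(y)$ satisfies $w(y)\le C+w(y/2)/2$ for large $y$, and so it is bounded.

Finally, if $\max_iV_i\le1$ and $y\ge1$, then $|\widetilde\phi|\le Cy^{1+\rho-\alpha}$ on $[y,2y]$. Hence, for every $x$,
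\[
\PP^x(Y_1>y)\ge\PP\big(\max\nolimits_iV_i\le1\big)\,\PP(\eta>2y)\,\PP(\tau<cy^{\alpha-\rho})\ge cy^{-\rho}.
\]
Integrating against $\nu$ completes the proof.
\end{proof}

\section{Conclusion and outlook}\label{conclusion}

For the power-law targets and jumps considered here, an unbiased estimate of the drift is not enough to preserve the advantages of LLMC. Every rule satisfying (Q1)--(Q3) loses both the tail index and the exponential convergence. A larger batch or more frequent refreshing does not improve the exponents $\kappa$ and $\gamma$. On the half-line, Proposition~\ref{repair} shows that both losses can be avoided when $\alpha<\rho$, by sampling the points at which $\pi$ is evaluated instead of the displacements.

Three questions remain open. We have not proved that $\kappa$ and $\gamma$ are attained when $\alpha-2\ge\kappa_0$. We have no upper bound matching the bias estimate \eqref{bias}, and we have not tracked its dependence on $n$. Finally, a multivariate version of \eqref{anchored} would have to deal with the singularity of the kernel $k$ at the origin.

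\end{document}
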